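# Online Linear Optimization via Composed Smoothing: The Price of Efficiency in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a norm on $\mathbb R^N$ that bounds the rewards, and let the decision set be given by a linear optimization oracle. We determine when polynomially many oracle calls suffice to come within a factor $N^{o(1)}$ of the minimax regret of every decision set. This is possible if and only if the norm itself has a smoothing whose two parameters multiply to $N^{o(1)}$. For every symmetric vector norm and every unitarily invariant matrix norm, we find the exact exponent of the factor that efficient learners lose. For $\ell_p$ with $1<p<2$, the factor is $\Theta(N^{(2-p)/4})$. The optimal learner applies Gaussian smoothing on top of inf-conv smoothing.

## 1 Introduction

Abernethy, Lee, Sinha and Tewari (2014) showed that regularization and perturbation are two ways to smooth the support function of the decision set. In both cases the regret is governed by the product $\alpha\beta$ of a deviation parameter and a smoothness parameter. The two methods have different strengths. On symmetric problems, some regularizer always attains the minimax rate (Srebro et al., 2011; Gatmiry et al., 2024), but the known general construction takes exponential time. Gaussian perturbation costs one linear optimization per round, but its generic bound carries a factor $N^{1/4}$.

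In this paper, we ask which reward sets allow optimality and efficiency at once. The *price* of a reward set is the factor over the minimax regret that a learner with a limited number of oracle calls must lose on some decision set.

Our first result covers all norms. Let $\kappa=N^\zeta$ be the minimax rate when the decision set is the whole dual ball. Up to constants, $\kappa^2$ is the best product $\alpha\beta$ over smoothings of the reward norm. For polynomial budgets, Theorem 6 gives
$$N^{\zeta^2/32}\ \lesssim\ \mathrm{Price}\ \lesssim\ N^{\zeta}$$
up to logarithms. So either one regularizer, chosen without looking at the decision set, is nearly optimal for all decision sets, or every oracle-efficient learner loses a polynomial factor.

Our second result, Theorem 14, gives the exact exponent for symmetric and unitarily invariant norms. It requires composing the two smoothings. A regularizer controls curvature at large scales, and Gaussian noise controls it at small scales. For $\ell_{4/3}$ rewards, the generic bound for either method alone loses $N^{1/4}$. Their composition loses $N^{1/6}$, which is optimal. For general norms, the exact exponent remains open.

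The closest earlier work is that of Gatmiry et al. (2024). They compute optimal regularizers in time $\exp(O(N^2\log N))$ and, building on Bhattiprolu et al. (2021), show that checking strong convexity is hard. That result does not constrain other learners. Hazan and Koren (2016), Block et al. (2022) and Haghtalab et al. (2022) prove oracle lower bounds for budgets below the size of the domain. Wu (2026) studies polynomial budgets in realizable transductive classification, and Weibel et al. (2026) treat a bounded number of calls per round. Our lower bounds apply to each given norm and allow $\exp(N^{\Omega(1)})$ calls. They build on an idea of Nemirovski (1994): hide the later pieces of an instance behind slightly larger earlier ones.

## 2 Preliminaries

### 2.1 Convex Analysis

Let $\|\cdot\|$ be a norm on $\mathbb R^N$ with unit ball $\mathcal Y$, dual norm $\|\cdot\|_\star$ and dual ball $B$. The support function of a compact set $A$ is $\Phi_A$. For convex $F$, define
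$$\delta_F(z)=\sup_\Theta\,\{F(\Theta+z)+F(\Theta-z)-2F(\Theta)\},\qquad \tilde F(\Theta)=\mathbb E F(\Theta+g),$$
where $g$ is always a standard Gaussian vector. The infimal convolution satisfies $(F\square G)^\star=F^\star+G^\star$. Shifting the argument of one factor shows that $\delta_{F\square G}\le\min(\delta_F,\delta_G)$.

By John's theorem, a change of coordinates puts $\mathcal Y$ in *Löwner position*. There $N^{-1/2}B_2\subseteq\mathcal Y\subseteq B_2$, and some symmetric random vector in $\mathcal Y$ has covariance $I/N$.

The letters $c,C$ denote positive absolute constants, and $N$ is assumed large.

### 2.2 Online Linear Optimization

In round $t$, the learner plays $w_t$ in a compact convex set $\mathcal X$ and then sees $\theta_t\in\mathcal Y$. With $\Theta_t=\sum_{s\le t}\theta_s$, the regret is $\Phi_{\mathcal X}(\Theta_T)-\sum_t\langle w_t,\theta_t\rangle$.

A *walk* of length $n$ is a sum $W=\sum_{t\le n}\epsilon_ty_t$, where the $\epsilon_t$ are independent fair signs and $y_t\in\mathcal Y$ depends on the earlier signs. Define
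$$\mathrm{Rad}_n(A)=\sup_W\mathbb E\,\Phi_A(W),\qquad \mathfrak r(A)=\sup_n\frac{\mathrm{Rad}_n(A)}{\sqrt n},\qquad \kappa=\mathfrak r(B).$$
The minimax regret over $n$ rounds lies between $\mathrm{Rad}_n$ and $2\,\mathrm{Rad}_n$ (Rakhlin et al., 2015a). The *rate* $\mathfrak r$ is monotone, homogeneous and subadditive under Minkowski sums. It is unchanged by translation, reflection and taking convex hulls. We use three more facts.

- **(a)** If $A_1,\dots,A_n\subseteq\rho B$, then $\mathfrak r(\bigcup_i A_i)\le2\max_i\mathfrak r(A_i)+\rho\sqrt{2\ln n}$. To see this, run Hedge over minimax learners.
- **(b)** A centered ellipsoid inside $\sigma B$ has rate at most $\sigma$, by orthogonality of the increments. Hence $1\le\kappa\le\sqrt N$.
- **(c)** If a symmetric random vector in $\mathcal Y$ has covariance $I/\omega^2$, then $\mathbb E\Phi_A(g)\le\omega\,\mathfrak r(A)$, by the central limit theorem.

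An *oracle* for $\mathcal X$ is any function that maps $w$ to a maximizer of $\langle w,\cdot\rangle$ over $\mathcal X$. The learner knows $\mathcal Y$ and $T$, and sees $\mathcal X$ only through at most $Q$ oracle calls in total. It may randomize, and its other computation is free.

Define $\mathrm{Price}$ as the infimum of all $P$ for which some such learner has expected regret at most $P\,\mathfrak r(\mathcal X)\sqrt T$ for every $\mathcal X$, oracle and reward sequence. Throughout, we assume
$$T\ge N^2,\qquad Q\ge T^4,\qquad\text{and write}\quad k=\lceil3\ln Q\rceil .$$
Corollary 5 shows that $\mathfrak r(\mathcal X)\sqrt T$ is then the minimax regret up to a constant.

## 3 Online Linear Optimization via Composed Smoothing

### 3.1 Gaussian Smoothing of a Coarsely Smooth Function

Gaussian noise turns a bound on second differences at unit scale into a bound on the Hessian.

**Lemma 1.** *If $F$ is convex and Lipschitz, then $y^\top\nabla^2\tilde F\,y\le2\|y\|_2^2\,\delta_F(y/\|y\|_2)$ for all $y\ne0$.*

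**Proof.** Assume $\|y\|_2=1$. Condition on the component $g^\perp$ of $g$ orthogonal to $y$, and put $\psi(t)=F(\Theta+g^\perp+ty)$. We must bound $\int\varphi\,d\psi'$, where $\varphi$ is the normal density. The tent functions $(1-|t-j|)_+$, $j\in\mathbb Z$, sum to one. The integral of the $j$-th tent against $d\psi'$ is $\psi(j+1)+\psi(j-1)-2\psi(j)\le\delta_F(y)$. Finally, $\sum_j\max_{|t-j|\le1}\varphi(t)<2$. ∎

### 3.2 Algorithm

A *kernel* is a convex function $\mathcal S:\mathbb R^N\to[0,\infty)$ with $\mathcal S(0)=0$. It has *parameters* $(\alpha,\beta)$ if:

1. $\mathcal S^\star\le\alpha$ on $B$, and $\mathbb E\Phi_A(g)\le\alpha\,\mathfrak r(A)$ for every $A$;
2. $y^\top\nabla^2\tilde F\,y\le\beta$ for all $y\in\mathcal Y$ and all convex Lipschitz $F$ with $\delta_F\le\delta_{\mathcal S}$.

The learner draws a fresh Gaussian $g_t$ in each round and plays
$$w_t\approx\arg\max_{w\in\mathcal X}\ \langle w,\Theta_{t-1}+\eta g_t\rangle-\eta\,\mathcal S^\star(w).\tag{1}$$
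Duchi et al. (2012) also combine random smoothing with a regularizer, in stochastic optimization. Here the regularizer need not be strongly convex.

**Lemma 2.** *A kernel with parameters $(\alpha,\beta)$ gives $\mathrm{Price}\le C\sqrt{\alpha\beta}+C\sqrt{\log\log N}$.*

**Proof.** See Appendix A. ∎

### 3.3 General Bound

The next construction is a finite-horizon form of Pisier's (1975) martingale renorming.

**Lemma 3.** *For compact $A$ and $n\ge1$, there is a convex Lipschitz $U$ such that $\Phi_A\le U\le\Phi_A+\mathrm{Rad}_n(A)$ and*
$$\delta_U(ty)\le8t^2\,\mathrm{Rad}_n(A)/n\qquad(y\in\mathcal Y,\ t\ge1).$$
*If $A=-A$, then $U$ is even.*

**Proof.** Let $U_s(\Theta)=\sup_W\mathbb E\Phi_A(\Theta+W)$ over walks of length $s$, and let $U=\frac1n\sum_{s=0}^{n-1}U_s$. The first claim follows from subadditivity of $\Phi_A$. Since $U_s(\Theta+y)+U_s(\Theta-y)\le2U_{s+1}(\Theta)$, telescoping gives $\delta_U(y)\le2\,\mathrm{Rad}_n(A)/n$. Now write $ty=\lceil t\rceil y'$ with $y'\in\mathcal Y$, and use $\delta_U(jz)\le j^2\delta_U(z)$ for integers $j$. ∎

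**Theorem 4.** *Let $v_n=\mathrm{Rad}_n(B)$. For every norm,*
$$\mathrm{Price}\le C\inf_{n\ge1}\sqrt{v_n(v_n+\sqrt N)/n}+C\sqrt{\log\log N}.$$
*In particular, $\mathrm{Price}\le C\min(\kappa,N^{1/4})+C\sqrt{\log\log N}$.*

**Proof.** Work in Löwner position. Apply Lemma 3 to $A=B$ and set $\mathcal S=U-U(0)\ge\|\cdot\|-v_n$. By (c) and Lemma 1, this kernel has parameters $(v_n+\sqrt N,\ 16v_n/n)$. For the last claim, take $n=N$ and $n=1$. ∎

The same argument gives a martingale analogue of Tomczak-Jaegermann's (1979) theorem that type 2 constants can be computed with $N$ vectors.

**Corollary 5.** *If $n\ge N$, then $\mathfrak r(A)\le64\,\mathrm{Rad}_n(A)/\sqrt n$. Moreover, $\kappa^2$ is within a constant factor of the least $\alpha\beta$ for which some convex $\Psi$ is $\beta$-strongly smooth with respect to $\|\cdot\|$ and satisfies $\|\cdot\|\le\Psi\le\|\cdot\|+\alpha$.*

**Proof.** Suppose that $\Phi_A\le\Psi\le\Phi_A+\alpha$ and $\Psi$ is $\beta$-strongly smooth. For a walk $W$ of length $s$ and any $\lambda>0$,
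$$\lambda\,\mathbb E\Phi_A(W)\le\mathbb E\Psi(\lambda W)\le\alpha+\lambda^2\beta s/2.$$
Hence $\mathfrak r(A)^2\le2\alpha\beta$. In Löwner position, $\Psi=\tilde U$ has $\alpha\le2\sqrt n\,\mathfrak r(A)$ and $\beta\le16\,\mathrm{Rad}_n(A)/n$. Both claims follow. ∎

## 4 Lower Bounds for Every Norm

Let $\tau$ be the type 2 constant of the norm. This is the least number with $\mathbb E\|\sum_i\epsilon_iy_i\|^2\le\tau^2\sum_i\|y_i\|^2$ for all fixed vectors $y_i$.

**Theorem 6.** *For every norm, writing $\kappa=N^\zeta$,*
$$c\,N^{\zeta^2/32}/k^3\ \le\ \mathrm{Price}\ \le\ CN^\zeta+C\sqrt{\log\log N}.$$
*Hence, for any sequence of norms and budgets with $\ln Q=N^{o(1)}$, the price is $N^{o(1)}$ if and only if $\kappa=N^{o(1)}$.*

**Proof.** The upper bound is Theorem 4. Lemma 9 below gives $\mathrm{Price}^3\ge c\tau/k^{9/2}$. Lemma 13 gives $\mathrm{Price}^5\ge cN^{\zeta^2/4}/(\tau k^{25/2})$. Multiply the two. ∎

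### 4.1 Hiding the Future

Both constructions draw an instance from a finite probability space with a filtration $(\mathcal F_t)$. The rewards are $\theta_t=\epsilon_ty_t$, where $y_t$ is $\mathcal F_t$-measurable. The fair sign $\epsilon_t$ is independent of $\mathcal F_t$ and is $\mathcal F_{t+1}$-measurable.

**Lemma 7.** *Let $\mathcal X_1\subseteq\dots\subseteq\mathcal X_T\subseteq\mathcal X\subseteq NB$ be random compact convex sets, with $\mathcal X_t$ being $\mathcal F_t$-measurable. Suppose that for all $t$ and $w$,*
$$\mathbb P\big(\Phi_{\mathcal X}(w)>\Phi_{\mathcal X_t}(w)\mid\mathcal F_t\big)\le N^3e^{-k}.$$
*Then, for a suitable oracle, every learner has expected total reward at most $1/Q$.*

**Proof.** The oracle finds the first set in the chain that attains the maximum, and returns its maximizer of least Euclidean norm. Consider also an ideal run, in which calls in round $t$ are answered by the same rule with the chain cut off at $\mathcal X_t$.

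In the ideal run, the queries and action of round $t$ depend only on $\mathcal F_t$ and the learner's coins. So its rewards, clipped to $[-N,N]$, have mean zero. By a union bound over the ideal queries, the two runs differ with probability at most $QN^3e^{-k}$. The real expected reward is therefore at most $2NT\cdot QN^3e^{-k}\le1/Q$. ∎

To bound the price from below, we divide the expected regret by $\sqrt T\,\mathbb E\mathfrak r(\mathcal X)$. Taking $\mathcal X$ to be a segment shows that $\mathrm{Price}\ge1/\sqrt2$ always. This covers the degenerate parameter values below.

### 4.2 Independent Steps

**Lemma 8.** *Let $m\le n\le N$. Let $x_1,\dots,x_n$ satisfy $\|x_i\|_\star\ge1$ and $\|\sum_i u_ix_i\|_\star\le\sigma\|u\|_2$ for all $u\in\mathbb R^n$. Sample $m$ of these vectors without replacement and give them fair signs. Let $\phi$ be the expected rate of the set of their partial sums, including $0$. Then for every integer $L\ge1$,*
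$$\mathrm{Price}\ge c_L\min\Big\{\frac{\sqrt m}{\phi},\ \frac1\sigma\sqrt{\frac nm},\ \frac1\sigma\Big(\frac mk\Big)^{L/(2L+4)}\Big\}.$$

**Proof.** Set
$$G=\min\Big\{\frac nm,\Big(\frac mk\Big)^{L/(L+2)}\Big\},\quad b=\Big\lfloor \frac{G^{1/L}}{256L}\Big\rfloor,\quad\Lambda=256Lb^2,\quad D=\Big\lfloor \frac m{b^L}\Big\rfloor .$$
We may assume $b\ge1$ and $\sigma\le\sqrt n$. Then $D\ge\Lambda k$, $D\Lambda^L\le n$, $Db^L\ge m/2$ and $D\le C_Lm/G$.

*The decision set.* Take the complete $b$-ary tree of depth $L$, with its leaves ordered from left to right. Give the root a uniformly random block of $D\Lambda^L$ indices in $[n]$. If a node has block $P$, give its children uniformly random disjoint subsets of $P$, each of size $|P|/\Lambda$.

For an $i$-th child $v$, let $F_v$ be the parent's block minus the blocks of the first $i$ children, and let $r_v=\sqrt D\,(1-\frac{i}{2b})$. Let $z\in\mathbb R^n$ have independent fair signs on the leaf blocks and zeros elsewhere.

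For a leaf $v$, let $K_v$ consist of all $u\in[-1,1]^n$ such that:

- $\|u_{F_{v'}}\|_2\le r_{v'}$ for each of the $L$ non-root nodes $v'$ on the path to $v$;
- $u=z$ outside these sets $F_{v'}$ and the block of $v$.

Thus $K_v$ depends on $z$ only through earlier leaves. Put $Ju=\sum_i u_ix_i$ and $\mathcal X=J(\operatorname{conv}\bigcup_vK_v)$. This set lies in $NB$ and contains $Jz$. Every point of $K_v$ is within Euclidean distance $\sqrt{(L+1)D}$ of the restriction of $z$ to earlier leaves. By (b),
$$\mathbb E\mathfrak r(\mathcal X)\le\phi+\sigma\sqrt{(L+1)D}.$$

*The rewards.* Choose $y_i\in\mathcal Y$ with $\langle x_i,y_i\rangle=1$. Let $h$ be the largest odd integer at most $T/m$. Go through the leaves in order. For each index $i$ in the leaf's block, play $\epsilon_ty_i$ for $h$ rounds. Pad with zeros at the end.

We realize $z_i$ as the majority of these $h$ signs. Cross terms have mean zero, so
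$$\mathbb E\langle Jz,\Theta_T\rangle\ge Db^L\sqrt{h/2}\ge c\sqrt{mT}.$$
The lemma follows once we check the hypothesis of Lemma 7.

*Hiding.* During leaf $v$, let $\mathcal X_t$ be the hull of the sets $JK_{v'}$ with $v'\le v$. Let $\mathcal F_t$ be generated by the past signs and the blocks on the paths to these leaves. A query acts through $J^\top$ as a vector $w\in\mathbb R^n$.

The set $K_v$ is a product, and points of later pieces agree with it on its fixed coordinates. So it suffices to prove the following for each pair $(F,r)=(F_{v'},r_{v'})$ on the path to $v$. With conditional probability at least $1-be^{-k}$, every $u$ in a later piece satisfies
$$\langle w_F,u_F\rangle\le\max\{\langle w_F,\xi\rangle:\ \xi\in[-1,1]^F,\ \|\xi\|_2\le r\}.\tag{2}$$

If $w_F$ has at most $r^2$ nonzero entries, the right side is $\|w_F\|_1$ and (2) is immediate. Otherwise, choose $\lambda>0$ so that clipping $w_F/\lambda$ to $[-1,1]^F$ gives a vector $\xi$ with $\|\xi\|_2=r$. Then $\langle w_F-\lambda\xi,u_F-\xi\rangle\le0$. It is therefore enough to show that $\langle\xi,u_F\rangle\le r^2$.

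The block $P$ of each later sibling of $v'$ is a uniform subset of $F$ of density at most $2/\Lambda$. Comparison with sampling with replacement gives $\mathbb E\exp\|\xi_P\|_2^2\le\exp(4D/\Lambda)$. Hence $\|\xi_P\|_2^2\le5D/\Lambda$, except with probability $e^{-k}$.

The signs of $z$ in $F$ are still fresh. By the maximal Hoeffding inequality, except with probability $e^{-k}$, every restriction $z'$ of $z_F$ to an initial segment of leaves has
$$\langle\xi,z'\rangle\le r\sqrt{2k}\le D\sqrt{2/\Lambda}.$$

Assume these events, and consider where the later leaf lies.

- If it descends from $v'$, then $\|u_F\|_2\le r$.
- If it does not descend from the parent of $v'$, then $u_F=z_F$, and $\langle\xi,z_F\rangle\le D\sqrt{2/\Lambda}\le r^2$.
- Otherwise it descends from a later sibling with block $P$. Then $u_F=u'+u''+z'$, where $\|u'\|_2\le r-\sqrt D/(2b)$, and $u''$ is supported on $P$ with $\|u''\|_2\le\sqrt{LD}$. Therefore
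$$\langle\xi,u_F\rangle\le r^2-\frac D{4b}+D\,\frac{\sqrt{5L}+\sqrt2}{\sqrt\Lambda}\le r^2 .$$

The total failure probability is at most $Lbe^{-k}\le Ne^{-k}$. ∎

**Lemma 9.** *For every norm and every $\varepsilon>0$, $\mathrm{Price}\ge c_\varepsilon\tau^{1/2-\varepsilon}/k^{3/2}$.*

**Proof.** The Gaussian $K$-convexity constant of an $N$-dimensional space is $O(\log N)$ (Pisier, 1989). By duality, there is a linear map $J$ on a Euclidean space with
$$\mathbb E\|Jg\|_\star\le1,\qquad\Big(\sum_i\|Je_i\|_\star^2\Big)^{1/2}\ge c\tau/\log N .$$
As in the Dvoretzky–Rogers lemma, choose an orthonormal basis $(f_i)$ of $(\ker J)^\perp$ greedily, maximizing $s_i=\|Jf_i\|_\star$ at each step.

Let group $l\ge0$ consist of the $n_l$ indices with $2^{-l-1}s_1<s_i\le2^{-l}s_1$. On their span, $J$ has norm at most $2^{-l}s_1$. The triangle inequality gives
$$\sum_l2^{-l}s_1\sqrt{n_l}\ge c\tau/\log N.$$
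The terms with $2^l>\sqrt N$ total at most $2s_1$. So some term is at least $c\tau/\log^2N$.

For that group, put $x_i=2^{l+1}Jf_i/s_1$ and $n=n_l$. Then $\|x_i\|_\star\ge1$ and $\sigma\le2$. Also $\mathbb E\|\sum_i g_ix_i\|_\star\le\sqrt n/\tau'$, where $\tau'=c\tau/\log^2N$. In particular, $n\ge c\tau'^2$.

Assume $\tau'\ge1$ and take $m=\lceil n/\tau'\rceil\ge c\tau'$. Fact (a), Lévy's inequality and the contraction principle give $\phi\le C\sqrt{n\log N}/\tau'$. Apply Lemma 8 with $L$ large. ∎

### 4.3 Adaptive Steps

The constant $\tau$ concerns fixed vectors, whereas $\kappa$ concerns adaptive ones. When $\tau$ is much smaller than $\kappa$, we use the smallness of $\tau$ to hide the future.

A *$\gamma$-tree* is a complete binary tree whose internal nodes carry pairs $(y,s)\in\mathcal Y\times\mathbb R$. The *cell* of a leaf is the set of $x$ with $\langle x,y\rangle\ge s+\gamma$ at each right turn on its path and $\langle x,y\rangle\le s-\gamma$ at each left turn. Cells are convex and disjoint. A set *shatters* the tree if it meets every cell. Walking down the tree shows that such a set has rate at least $\gamma\sqrt d$, where $d$ is the depth.

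Let $f(h)$ be the largest value of $\gamma\sqrt d$ over trees of depth $1\le d\le h$ shattered by $B$.

For a random vector $\xi$ on a finite probability space with law $\mu$, define the *trimmed region* (Koshevoy and Mosler, 1997)
$$Z_q(\xi;\mu)=\{\mathbb E_\nu\xi:\ \nu\text{ a probability measure},\ \nu\le e^q\mu\}.$$
It is subadditive in $\xi$. For every partition $\mathcal G$ and every $w$,
$$\mu\Big(\Phi_{Z_q(\xi;\,\mu(\cdot\mid\mathcal G))}(w)>\Phi_{Z_{q+q'}(\xi;\,\mu)}(w)\Big)\le e^{-q'}.\tag{3}$$
Indeed, if this event had larger probability, mixing the maximizing laws on its atoms would give a point of $Z_{q+q'}$ exceeding the maximum. For the finest partition, the first region in (3) is the single point $\xi$.

The following three lemmas are proved in Appendix B.

**Lemma 10.** *Let $\xi$ take values in $2B$. Let $\log^2N\le q\le N^2$ and $\rho\ge1/N$. If $Z_{4q}(\xi;\mu)\subseteq\rho B$, then $\mathfrak r(Z_q(\xi;\mu))\le C\rho f(6q)\log^{3/2}N$.*

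**Lemma 11.** *Let $H$ consist of one point from each cell of a $\gamma$-tree of depth $M$. Suppose $x\in H$ takes each value with $\mu$-probability less than $e^{-q}$. Then*
$$\mathfrak r(Z_q(x;\mu))^2\ge\gamma^2\Big(\frac q{\ln(M+1)}-2\Big).$$

**Lemma 12.** *Let $x$ be a random point of $H\subseteq B$, where $|H|\le2^{12N}$. Let $\ln N\le q\le N^2$ and $1/N\le\rho<1/2$. There is a random map $\pi:H\to H$, independent of $x$, whose range has at most $\exp(C\tau^2q\rho^{-2}\log^2N)$ points, such that*
$$\mathbb P(|\langle x-\pi(x),y\rangle|>\rho)\le e^{-q}\quad\text{for every }y\in\mathcal Y.$$

**Lemma 13.** *For every norm, $\mathrm{Price}\ge c\,(N^{\zeta^2/4}/\tau)^{1/5}/k^{5/2}$.*

**Proof.** *Choosing a tree.* Apply Lemma 10 with $q=2N$ to the uniform law on a $\frac12$-net of $B$ with at most $5^N$ points. This gives $f_0:=f(12N)\ge c\kappa/\log^{3/2}N$.

Put $\vartheta=\ln f_0/(2\ln(12N))\le1/4$. Among trees shattered by $B$ of depth $M\le12N$, choose one maximizing $\gamma\sqrt M/M^\vartheta$, and write $\Gamma=\gamma\sqrt M$. Maximality gives $\Gamma\ge\sqrt{f_0}$ and
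$$f(M/\Gamma)\le\Gamma^{1-\vartheta},\qquad\Gamma^\vartheta\ge\exp\Big(\frac{\ln^2f_0}{4\ln(12N)}\Big)\ge\frac{cN^{\zeta^2/4}}k.\tag{4}$$

Fix a large constant $C_1$ and then a small constant $c_1$. Set
$$m=\Big\lfloor\Big(\frac{c_1\Gamma^\vartheta}{\tau k^4}\Big)^{2/5}\Big\rfloor,\qquad R=\frac{k^2}{\gamma^2},\qquad q=3mR,\qquad\rho=\frac{C_1\tau m^{3/2}k^2}\Gamma .$$
By (4), it suffices to prove $\mathrm{Price}\ge c\sqrt m/\log^{3/2}N$ when $m\ge1$. Our choices ensure
$$mR\le M/10,\qquad6mq\le M/\Gamma,\qquad1/N\le\rho\le1/(3m).$$
They also ensure that Lemma 12, with exponent $5mq$, gives maps with at most $e^{M/(10m)}$ values.

*A reference process.* Let $H\subseteq B$ consist of one point from each cell, and let $x$ be uniform on $H$. For $i=1,\dots,m$, draw $\pi_i$ by applying Lemma 12, with exponent $5mq$, to the law of $x$ given $\mathcal G_{i-1}$. Here $\hat x_i=\pi_i(x)$, and $\mathcal G_i$ is generated by $(\pi_l,\hat x_l)_{l\le i}$. Put $\hat x_{m+1}=x$ and $\Delta_l=\hat x_{l+1}-\hat x_l$.

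Write $\mathbb P_0$ for this law and $\mathbb P_j=\mathbb P_0(\cdot\mid\mathcal G_j)$. Under $\mathbb P_j$, the point $x$ is uniform on a set $H_j$. Each map multiplies $\mathbb E|H_j|^{-1}$ by at most $e^{M/(10m)}$. Therefore
$$\mathbb P_0(|H_j|<2^{M/2})\le e^{M/10}2^{-M/2}.\tag{5}$$

For $0\le j<m$, define
$$A_j=\sum_{l=j+1}^mZ_{(m-j)q}(\Delta_l;\mathbb P_j).$$
If $l>j$ and $y\in\mathcal Y$, then $\mathbb P_j(|\langle\Delta_l,y\rangle|>2\rho)\le2e^{-5mq}$. Hence $Z_{4mq}(\Delta_l;\mathbb P_j)\subseteq3\rho B$. Lemma 10 and (4) give
$$A_j\subseteq B,\qquad\mathfrak r(A_j)\le Cm\rho\,\Gamma^{1-\vartheta}\log^{3/2}N\le\tfrac1{128}.\tag{6}$$

*The actual process.* We now sample a point of the same probability space in stages $j=0,\dots,m-1$. Stage $j$ starts from a law $\mu_j$ on an atom of $\mathcal G_j$, with $\mu_0=\mathbb P_0$. It chooses a law $\mu_j'\le e^R\mu_j$, as described below. It then draws an atom $a_{j+1}$ of $\mathcal G_{j+1}$ from $\mu_j'$ and sets $\mu_{j+1}=\mu_j'(\cdot\mid a_{j+1})$. The final point is drawn from $\mu_m$.

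By backward induction, the law of the final point given $\mu'_j$ and the preceding history is at most $e^{(m-j)R}\mu_j$. By forward induction,
$$\mu_j\le e^{jR}L_j\mathbb P_j,\qquad\text{where } L_j=\prod_{i<j}\frac{\mathbb P_i(a_{i+1})}{\mu_i'(a_{i+1})}\text{ satisfies } \mathbb EL_j\le1 .$$

Call stage $j$ *good* if $L_j\le4$ and $|H_j|\ge2^{M/2}$. By Markov's inequality and (5), each stage is good with probability at least $1-\frac14-e^{M/5}2^{-M/2}\ge\frac12$. In other stages, take $\mu'_j=\mu_j$.

In a good stage, each value of $x$ has $\mu_j$-probability at most $4e^{mR}2^{-M/2}<e^{-R}$. Lemma 11 gives $\mathfrak r(Z_{R/2}(x;\mu_j))\ge2$.

Write $Z^j_s=Z_s(\hat x_{j+1};\mu_j)$. Since $Z_{R/2}(x;\mu_j)\subseteq Z^j_{R/2}+A_j$, we have $\mathfrak r(Z^j_{R/2})\ge1$. All these regions have rate at most $\sqrt N$, and $R\ge k^2$. So some $s\in[R/2,R-k]$ satisfies
$$\mathfrak r(Z^j_{s+k})\le2\chi_j,\qquad\text{where }\chi_j:=\mathfrak r(Z^j_s)\ge1 .$$

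Let $T'=\lfloor T/m\rfloor\ge N$. By Corollary 5, some walk $W_j$ of length $T'$ has $\mathbb E\Phi_{Z^j_s}(W_j)\ge\chi_j\sqrt{T'}/64$. Draw this walk with fresh signs. Let $\mu_j'\le e^s\mu_j$ maximize $\mathbb E_{\mu'_j}\langle\hat x_{j+1},W_j\rangle$, and put
$$K_j=Z^j_{s+k}+A_j.$$
This set is determined before $W_j$ is drawn.

*The instance.* Fix a power of two $\chi\ge1$ such that, in expectation, at least $m/(2\log_2N)$ good stages have $\chi_j\in[\chi,2\chi)$. The adversary plays the walks of exactly these stages, in order, followed by zeros. Let $\mathcal X$ be the convex hull of their sets $K_j$ and the final point $x$. Then $\mathcal X\subseteq2B$, and (a) and (6) give $\mathfrak r(\mathcal X)\le C\chi\sqrt{\log N}$.

Condition on the history through $W_j$ in a good stage. The point $\hat x_{j+1}$ is then distributed as under $\mu_j'$, and the final point has law at most $e^{2mR}\mathbb P_j$. Thus the conditional mean of $x-\hat x_{j+1}$ lies in $A_j$. By (6), given the start of the stage,
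$$\mathbb E\langle x,W_j\rangle\ge\frac{\chi_j\sqrt{T'}}{64}-\mathbb E\Phi_{A_j}(-W_j)\ge\frac{\chi_j\sqrt{T'}}{128}.$$
Summing over the played stages gives $\mathbb E\Phi_{\mathcal X}(\Theta_T)\ge c\chi\sqrt{mT}/\log N$.

*Hiding.* Let $\mathcal F_t$ record everything generated before $\epsilon_t$. Let $\mathcal X_t$ be the hull of the sets $K_j$ of the played stages begun so far, with $\mathcal X_t=\mathcal X$ during the final zeros. Fix $w$, and condition on the history through $W_j$ in a played stage.

For a later good stage $i$, we have $e^R\mu_i\le e^{q}\mathbb P_i$ and $\hat x_{i+1}=\hat x_{j+1}+\sum_{l=j+1}^i\Delta_l$. Therefore
$$K_i\subseteq\hat x_{j+1}+\sum_{l=j+1}^mZ_{(m-i)q}(\Delta_l;\mathbb P_i).$$
Likewise, $x=\hat x_{j+1}+\sum_{l>j}\Delta_l$.

Compare each summand, in direction $w$, with the corresponding summand of $A_j$. By (3), it is larger with $\mathbb P_j$-probability at most $e^{-q}$, hence with actual probability at most $e^{2mR-q}\le e^{-k}$. There are at most $m^2$ such comparisons. Also by (3), $\langle\hat x_{j+1},w\rangle$ exceeds $\Phi_{Z^j_{s+k}}(w)$ with $\mu_j'$-probability at most $e^{-k}$.

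So, except with probability $(m^2+1)e^{-k}$, neither $x$ nor any later piece exceeds $\Phi_{K_j}(w)$. Lemma 7 applies, and $\mathrm{Price}\ge c\sqrt m/\log^{3/2}N$. ∎

## 5 Exact Exponents

### 5.1 Symmetric and Unitarily Invariant Norms

Let $\|\cdot\|$ be a norm on $\mathbb R^N$ that is invariant under permutations and sign changes, or a unitarily invariant norm on real $d\times d$ matrices, with $N=d^2$. Let $\mathbf 1_j$ be the vector, or diagonal matrix, with $j$ ones and zeros elsewhere. Define
$$a_j=\frac{\sqrt j}{\|\mathbf 1_j\|},\qquad a=\max_ja_j,\qquad\Pi=\max_{s\le j}\ \min\Big\{\frac{a_s}{a_j},\ \frac{a_s}a\sqrt{\frac{Ns}j}\Big\}.$$

**Theorem 14.** *For every such norm and every $\varepsilon>0$,*
$$c_\varepsilon\,\Pi^{1-\varepsilon}/k^2\ \le\ \mathrm{Price}\ \le\ C\,\Pi\log^{5/2}N .$$
*The upper bound is attained by (1) with an explicit kernel.*

**Proof.** See Appendix C. ∎

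For example, the sum of the $h$ largest absolute entries has $\Pi\asymp\min(\sqrt h,N^{1/4})$. For $1\le p\le2$, the Schatten $p$-norm has $\Pi=d^{1/p-1/2}$, while $\ell_p$ has $\Pi\asymp N^{(2-p)/4}$.

### 5.2 Rewards in an $\ell_p$ Ball

Here the lower-order factors can be removed.

**Theorem 15.** *Let $1<p<2$ and $\varepsilon>0$, and suppose $\ln Q\le N^{p-1-\varepsilon}$. For the $\ell_p$ norm,*
$$\mathrm{Price}=\Theta_{p,\varepsilon}\big(N^{(2-p)/4}\big).$$

**Proof.** Take $\mathcal S(z)=N^{(1-p)/2}\|z\|_p^p$. Then $\alpha=\sqrt N$ is valid. Clarkson's inequality gives $\delta_{\mathcal S}\le2\mathcal S$, so Lemma 1 gives $\beta=4N^{(1-p)/2}$. Lemma 2 proves the upper bound.

For the lower bound, use Lemma 8 with $x_i=e_i$, $n=N$, $\sigma=1$ and $m=\lceil N^{p/2}\rceil$. An initial segment of $[m]$ is a disjoint union of dyadic intervals, at most one of each length. By (a) and subadditivity,
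$$\phi\le\sum_{2^i\le m}2^{i(1-1/p)}\sqrt{2\ln(1+m/2^i)}\le C_p\,m^{1-1/p}.$$
For $L$ large in terms of $\varepsilon$, all three terms in Lemma 8 are $\Omega(N^{(2-p)/4})$. ∎

## Appendix A. Proof of Lemma 2

Translate $\mathcal X$ by an oracle answer, so that $0\in\mathcal X$. First assume $\frac18\le\mathfrak r(\mathcal X)\le\frac14$. One-step walks show that $\mathcal X\subseteq B/2$. Let
$$F=\Phi_{\mathcal X}\,\square\,\eta\mathcal S(\cdot/\eta),\qquad\Psi=\mathbb EF(\cdot+\eta g).$$
Then $\Psi\ge\Phi_{\mathcal X}-\eta\alpha$, $\Psi(0)\le\eta\alpha$, and $\delta_\Psi\le\beta/\eta$ on $\mathcal Y$.

Solve (1) to accuracy $\epsilon=\eta\alpha/T$. Then $w_t$ is an $\epsilon$-subgradient of $F$ at $\Theta_{t-1}+\eta g_t$. So $\mathbb Ew_t$ is an $\epsilon$-subgradient of $\Psi$ at $\Theta_{t-1}$, and
$$\Psi(\Theta_t)-\Psi(\Theta_{t-1})\le\Psi(\Theta_{t-1})-\Psi(\Theta_{t-1}-\theta_t)+\frac\beta\eta\le\langle\mathbb Ew_t,\theta_t\rangle+\epsilon+\frac\beta\eta .$$
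Summing bounds the expected regret by $3\eta\alpha+\beta T/\eta$. This is $O(\sqrt{\alpha\beta T})$ for $\eta=\sqrt{\beta T/\alpha}$.

To count oracle calls, use the Euclidean norm of Löwner position. Since $0\le\mathcal S^\star\le\alpha$ on $B$, the function $\eta\mathcal S^\star$ is $2\eta\alpha$-Lipschitz on $B/2$. Replace it by the Moreau envelope of a Lipschitz extension, with error $\epsilon/2$ and smoothness $O(\eta^2\alpha^2/\epsilon)$. After $n$ calls, the Frank–Wolfe method has error $O(\text{smoothness}\cdot\text{diameter}^2/n)$ (Jaggi, 2013). The diameter is at most $\sqrt N$, so $O(NT^2)$ calls per round suffice.

It remains to remove the assumption on scale. The largest coordinate width of $\mathcal X$ costs $2N$ calls and determines $\mathfrak r(\mathcal X)$ within a factor $N$. Run one rescaled copy of the learner for each of $O(\log N)$ dyadic guesses. In each round, their rewards differ by at most $2\mathfrak r(\mathcal X)$. Combining them with the scale-free algorithm AdaHedge (de Rooij et al., 2014) therefore adds $O(\mathfrak r(\mathcal X)\sqrt{T\log\log N})$ regret. The total number of calls is $O(NT^3\log N)\le T^4$. ∎

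## Appendix B. Trimmed Regions and Quantization

### B.1 Proof of Lemma 10

We adapt the sequential covering argument of Rakhlin et al. (2015b), counting only cells of substantial mass. Put $\phi=\rho f(6q)$.

Fix $\gamma\in[N^{-2},1]$. For a set $H$ of values of $\xi$, let its *rank* be the largest depth of a $\gamma$-tree in which every cell contains a part of $H$ of probability at least $e^{-4q}$. The rank is $-1$ if $H$ itself has smaller probability.

Such a tree has depth at most $6q$. The conditional means of those parts lie in $Z_{4q}\subseteq\rho B$ and shatter it. So every rank is at most $d=\lfloor\phi^2/\gamma^2\rfloor$.

Given $H$ of nonnegative rank and $y\in\mathcal Y$, let $s_+$ be the largest $s$ for which $H\cap\{\langle\cdot,y\rangle\ge s\}$ keeps the rank of $H$. Let $s_-$ be the smallest $s$ for which $H\cap\{\langle\cdot,y\rangle\le s\}$ does. Then $s_+-s_-<2\gamma$, since otherwise two trees could be joined into a deeper one. With $s=(s_++s_-)/2$, the parts of $H$ above $s+\gamma$ and below $s-\gamma$ both have smaller rank.

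Fix a walk of length $N$. Given $\xi$, start with $H$ equal to the whole support. At step $t$, compute $s$ for $(H,y_t)$.

- If $|\langle\xi,y_t\rangle-s|\le\gamma$, output $s$.
- Otherwise, record $t$, the side, and $\langle\xi,y_t\rangle$ rounded to a multiple of $\gamma$. Output the rounded value and restrict $H$ to that side.

If the rank reaches $-1$, stop and call $\xi$ *exceptional*.

A list of records determines a predictable sequence. Hence there are $N^{Cd}$ predictable sequences such that, on each path, every nonexceptional $\xi$ is within $\gamma$ of one of them. On each path, the exceptional values have probability at most $N^{C(d+1)}e^{-4q}$.

Use the scales $\gamma_i=2^{1-i}$, with the zero sequence at $i=0$. Stop at the last $i=i^*$ for which $\gamma_i\ge C'\phi\sqrt{\log N/q}$, or at $i^*=0$ if there is none. For $C'$ large, $N^{C(d+1)}\le e^q$ at these scales. Under any $\nu\le e^q\mu$, exceptional values then contribute $O(Ne^{-2q}\log N)$ to $\mathbb E_\nu\langle\xi,W\rangle$, which is negligible.

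For the other values, telescope through the scales. At scale $i$, take the maximum over all pairs of sequences from scales $i-1$ and $i$, with their differences clipped to $[-3\gamma_i,3\gamma_i]$. Its expectation is at most
$$C\gamma_i\sqrt{N(\phi^2/\gamma_i^2)\log N}=C\phi\sqrt{N\log N}.$$

For each sequence $u$ at the last scale, let $Y_u(\xi)=\sum_t\epsilon_t\,\mathrm{clip}(\langle\xi,y_t\rangle-u_t)$, with clipping at $\pm\gamma_{i^*}$. For all $\nu\le e^q\mu$ and $\lambda>0$,
$$\mathbb E_\nu\max_uY_u\le\frac1\lambda\ln\Big(e^q\,\mathbb E_\mu\sum_ue^{\lambda Y_u}\Big).$$
Over the signs, the right side has expectation at most $2q/\lambda+\lambda N\gamma_{i^*}^2/2$. For the best $\lambda$, this is at most $C\phi\sqrt{N\log N}$.

There are $O(\log N)$ scales, so $\mathrm{Rad}_N(Z_q)\le C\phi\sqrt N\log^{3/2}N$. Apply Corollary 5. ∎

### B.2 Proof of Lemma 11

Call a node *heavy* if the leaves below it have total probability at least $e^{-q}$. No leaf is heavy. Suppose $n$ heavy nodes have no heavy child. There are at most $nM$ heavy nodes, and their non-heavy children carry all the mass. Hence $n\ge e^q/(2M)$.

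A binary tree of height at most $M$ that contains no subdivided complete binary tree of depth $d+1$ has at most $\sum_{i\le d}\binom Mi\le(M+1)^d$ leaves, by induction on $M$. So the heavy subtree contains such a subdivision of depth at least $q/\ln(M+1)-2$. The conditional means of $x$ at its leaves lie in $Z_q$ and shatter the resulting $\gamma$-tree. ∎

### B.3 Proof of Lemma 12

Quantizing against a distribution of test points comes from one-way communication under product distributions (Kremer et al., 1999).

We use the following bound of Rudelson and Vershynin (2006, Theorem 4.4). Let $0<\varepsilon<1$ and $0<\rho<1/2$. Let $G$ be a family of $[-1,1]$-valued functions on $n$ points that is $\rho$-separated in the supremum norm. Then
$$\ln|G|\le Cv\ln(n/\rho)\ln^\varepsilon(2n),$$
where $v$ is the fat-shattering dimension of $G$ at scale $c\varepsilon\rho$. If $B$ shatters $v$ points of $\mathcal Y$ at scale $t$, then $tv/2\le\tau\sqrt v$. In our case, therefore, $v\le C\tau^2/(\varepsilon\rho)^2$.

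Fix a distribution $\nu$ on $\mathcal Y$. Choose a maximal $G\subseteq H$ in which distinct points satisfy $\nu(|\langle x-x',y\rangle|>\rho)>e^{-q}$. With positive probability, $n=\lceil24Ne^q\rceil$ samples from $\nu$ separate all pairs in $G$. Taking $\varepsilon=1/\ln N$ gives $\ln|G|\le C\tau^2q\rho^{-2}\log^2N$.

By maximality, some map $\pi:H\to G$ has failure probability at most $e^{-q}$ when $y\sim\nu$. The game between maps of this range size and vectors $y$ has finitely many distinct rows and columns. The minimax theorem finishes the proof. ∎

## Appendix C. Proof of Theorem 14

For matrices, read singular values in place of absolute entries and Schatten norms in place of $\ell_r$ norms. Let $\ell=1+\lfloor\log_2N\rfloor$. Write $U(s,j)$ and $V(s,j)$ for the two terms in the definition of $\Pi$. Taking $s=j$ with $a_s=a$ shows that $\Pi\ge1$.

We have $\|\mathbf 1_j\|_\star=a_j\sqrt j$. So $a_j\sqrt j$ is nondecreasing and $a_j/\sqrt j$ is nonincreasing. In particular, $U(s,j)\le\sqrt{j/s}$. If $x_{(i)}$ is the $i$-th largest absolute entry of $x$, then
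$$\max_i\,x_{(i)}a_i\sqrt i\ \le\ \|x\|_\star\ \le\sum_{i=1,2,4,\dots}x_{(i)}a_i\sqrt i.\tag{7}$$

### C.1 Upper Bound

Put $\lambda=\sqrt N/(2a\Pi^2)$. Let $\mathcal S$ be the infimal convolution, over powers of two $s$, of
$$\mathcal S_s(z)=\frac1{\lambda a_s^2}\Big(\frac{\|z\|_1}{\sqrt s}+\frac{\|z\|_2^2}2+\frac{s\|z\|_{\ell+1}^2}2\Big).$$

*Smoothness.* Call $y$ *$s$-flat* if it has $s$ nonzero entries, all of magnitude $a_s/\sqrt s$. Then $\|y\|=1$ and $\|y\|_2=a_s$. For $r\ge2$, the second difference of $\frac12\|\cdot\|_r^2$ is at most $(r-1)\|z\|_r^2$ (Ball et al., 1994). Therefore
$$\delta_{\mathcal S}(y/a_s)\le\delta_{\mathcal S_s}(y/a_s)\le7\ell/(\lambda a_s^2).$$
Lemma 1 bounds the Hessian on $y$ by $14\ell/\lambda$. Grouping sorted entries dyadically writes each point of $\mathcal Y$ as a sum of at most $\ell$ convex combinations of flat vectors. Hence $\beta=14\ell^3/\lambda$ is valid.

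*Deviation.* A uniformly random flat vector of Euclidean length $a$ has covariance $a^2I/N$. So (c) holds with $\omega=\sqrt N/a=2\lambda\Pi^2$.

Let $x\in B$. Split it into its $s$ largest entries, the other entries exceeding $1/(\lambda a_s^2\sqrt s)$, and the rest. Pair these parts with the third, second and first terms of $\mathcal S_s$, respectively. The first part has $\ell_1$ norm at most $\sqrt s/a_s$. By (7), every position $j$ in the second part has $U(s,j)V(s,j)>2\Pi^2$. Therefore
$$\mathcal S_s^\star(x)\le\frac\lambda2\Big(1+\sum_{j>s:\ UV>2\Pi^2}\frac{U(s,j)^2}j\Big).$$

Every $j$ in this sum has $U=U(s,j)\le\sqrt2\,\Pi$. Otherwise, let $j'$ be the least integer exceeding $j\Pi^2/U^2$. Then $s<j'\le2j\Pi^2/U^2<j$, and
$$U(s,j')\ge U\sqrt{j'/j}>\Pi,\qquad V(s,j')=V(s,j)\sqrt{j/j'}>\Pi .$$
This contradicts the definition of $\Pi$.

Summing over $j$ and $s$ shows that $\alpha=2\lambda\Pi^2\ell^2$ is valid. Lemma 2 completes the proof. ∎

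### C.2 Lower Bound

Choose $(s,j)$ attaining $\Pi$. We may assume $a_i\le a_s$ for $s\le i\le j$, since moving $s$ to the maximizer in that range decreases neither $U$ nor $V$. Put $m=\lfloor j/s\rfloor\ge\Pi^2/2$. We construct unit vectors of the dual norm with
$$\sigma\le C\ell^{3/2},\qquad n/m\ge\Pi^2/4,\qquad\phi\le C\ell^{3/2}\sqrt m/\Pi .\tag{8}$$
Lemma 8 then gives the result.

*Vectors.* Let $N'=\min(N,\lfloor jU^2\rfloor)$. Since $a_i\le a_j\sqrt{i/j}$ for $i\ge j$, we have $a_i\le a_s$ throughout $s\le i\le N'$. Let $h=\lfloor sa_s^2/\max_{i\le s}a_i^2\rfloor\in[1,s]$.

There is an $s\times h$ sign matrix in which any $i$ rows have operator norm at most $C\sqrt{h+i\ell}$. A random sign matrix works, by the subgaussian operator norm bound and a union bound over sets of rows. Place its columns, divided by $a_s\sqrt s$, on each of $\lfloor N'/s\rfloor\ge m$ disjoint blocks of $s$ coordinates. This gives $n\le N$ vectors, with
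$$n/m\ge hN'/(2j)\ge\min(U,V)^2/4.$$

A combination $x$ of these vectors with unit coefficient vector has at most $N'$ nonzero entries, and
$$x_{(i)}\sqrt i\le \frac{C\sqrt{h+\min(i,s)\ell}}{a_s\sqrt s}.$$
Each term of the sum in (7) is thus $O(\sqrt\ell)$. For $i\le s$, this uses $a_i\sqrt h\le a_s\sqrt s$ and $a_i\sqrt i\le a_s\sqrt s$. For $i>s$, it uses $a_i\le a_s$. This bounds $\sigma$.

Among $m$ randomly chosen vectors, let $Y$ be the largest number in one block. Then $\mathbb EY=O(\ell)$. Every partial sum has at most $j$ nonzero entries, each at most $Y/(a_s\sqrt s)$ in magnitude. Its dual norm is therefore at most $Y\sqrt{2m}/U$. Fact (a) completes (8).

*Matrices.* Use the $n=m^2$ matrices $E\otimes I_s/(a_s\sqrt s)$, padded with zeros, where $E$ ranges over the $m\times m$ matrix units. A combination with unit coefficient vector has rank at most $j$, and
$$x_{(i)}\le\frac{\min(1,\sqrt{s/i})}{a_s\sqrt s}.$$
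By (7), $\sigma\le\ell$. The bound on $\phi$ follows as before, with $Y$ the largest number of chosen units in a row or column. Finally, $n/m=m\ge\Pi^2/2$. ∎

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- V. Bhattiprolu, E. Lee, A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*, 2021.
- A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.
- S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
- J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
- K. Gatmiry, J. Schneider, S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
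- N. Haghtalab, Y. Han, A. Shetty, K. Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.
- E. Hazan, T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- G. Koshevoy, K. Mosler. Zonoid trimming for multivariate distributions. *Ann. Statist.*, 1997.
- I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015a.
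- A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 2015b.
- M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 2006.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.
- N. Tomczak-Jaegermann. Computing 2-summing norm with few vectors. *Ark. Mat.*, 1979.
- J. Weibel, P. Gaillard, W. Koolen, A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
- C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.
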